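# Spectrum Sensing Without Quiet Periods: Gaussian Link Capacity for Strong and Sufficiently Weak Cross-Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Cognitive Radio (CR) games of Pang and Scutari, the secondary users (SUs) are steered toward a common quiet period, because an SU that transmits masks the primary signal at an SU that is still sensing. We study how much rate this conflict must cost, over all codes and all detectors. One SU transmits over a Gaussian link. A second SU, which knows the codebook but not the message, must detect a white Gaussian primary signal with a prescribed missed-detection exponent. For every primary power, we determine the capacity of the link exactly when the cross-channel is at least as strong as the direct channel, and when their gain ratio is below an explicit threshold. In the remaining cases we determine it within 0.21 bit per real dimension. The same scheme serves throughout: superposed spherical codes and two energy tests. For every exponent below that of a silent channel, the rate loss is bounded uniformly over the channel gains, and we compute its supremum. By contrast, the loss from a quiet period grows without bound with the signal-to-noise ratio. The converse rests on a new sharp inequality between relative entropy and entropy production along the heat flow.

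## 1 Introduction and Motivation

An SU may use a licensed band only if it can reliably detect the primary user (PU). The usual design divides each frame into a silent sensing slot and a data slot, and then optimizes the division [3].

Pang and Scutari [1, 2] extended this design to networks of selfish SUs and identified a difficulty specific to networks. Different SUs prefer different sensing times, so some transmit while others are still listening, and an energy detector cannot separate their signals from that of the PU. For the case where no feature of the primary signal can be exploited, their remedy is a penalty that forces a common sensing time [1, Sec. 5].

Silence is expensive, since it removes a fixed fraction of the degrees of freedom. It is also only one way to help a neighbor sense, as the transmitter could instead change its code. We therefore ask: *at what rate can one SU transmit while another senses through its signal with a prescribed reliability?*

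### 1.1 Related work

The closest results fall into three groups.

**- Optimization of specific sensing schemes.** The works [1–3] optimize sensing parameters, and in [1, 2] also powers, within the two-slot architecture. Stotas and Nallanathan [4] proposed that a secondary receiver decode its signal, subtract it, and sense the remainder. These works give no converse over codes and detectors.

**- Joint communication and sensing.** Exact rate–exponent regions are known when the sensor knows the codeword [5–7]. For a receiver that must identify the channel without knowing the message, achievable exponents were obtained by Weinberger and Merhav [8] and by Chang et al. [5]. For states drawn independently at each symbol, partial decoding at the sensor has been studied under distortion criteria [9–11]. In our problem the state is fixed, and both hypotheses are mixtures over the whole codebook. To our knowledge, no matching converse was available for it.

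**- Disturbance constraints.** Superposition coding is optimal when the mutual information or the estimation error at an unintended Gaussian receiver is constrained [12, 13]. Our codes have the same layered form, which goes back to Cover and to Han and Kobayashi [14, 15]. Those two constraints can be expressed through the entropy of the noisy codeword. A detection exponent has no such expression, and bounding it by entropies is our main task.

### 1.2 Main contributions

We consider one active Gaussian link, one sensing SU, known channel gains, and a white Gaussian primary signal of arbitrary power. Let $\nu$ be the ratio of the cross gain to the direct gain, each normalized by its noise power. Our contributions are the following.

- We find the sensing-constrained capacity exactly for $\nu\ge1$ and for $\nu$ below an explicit threshold, which depends only on the primary power and the required exponent. For all other $\nu$, we find it within $\frac12\log\frac{1}{1-\nu+\nu^2}$ nats per real dimension (Theorem 5).
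- We prove the heat-flow inequality behind the weak cross-channel converse (Theorem 4). It holds in every dimension and for every code.
- We compute the worst-case rate loss due to sensing (Corollary 6). We also show that some threshold on $\nu$ is necessary, and that ours has the right order, up to a logarithmic factor, as the primary power tends to zero (Proposition 7).

Secs. 2 and 3 describe the model and the design problem, and Sec. 4 contains the solution analysis. Sec. 5 compares the solution with quiet periods and time sharing. Secs. 6–8 give extensions, numerical values and conclusions. The longer proofs are in the appendices.

## 2 System Model

We consider one subcarrier over $n$ real dimensions; a complex sample counts as two. Logarithms are natural and $|\cdot|$ is the Euclidean norm.

### 2.1 The spectrum sensing problem

Normalize the noise at the sensing SU to unit variance. The active SU sends one of $M$ equally likely codewords. As received by the sensor, the codeword is $X\in\mathbb R^n$, with $|X|^2\le nP$. Thus $P$ is the interference-to-noise ratio (INR). The sensor tests

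$$
\mathcal H_0\ (\text{PU absent}):\ Y=X+Z,\qquad
\mathcal H_1\ (\text{PU present}):\ Y=X+Z+\sqrt s\,G .
$$

Here $Z$ and $G$ are standard Gaussian vectors, $X,Z,G$ are independent, and $s>0$ is the primary signal-to-noise ratio. We write $T=1+s$.

The sensor knows the codebook and the channel parameters, but not the message, and may use any test. The false alarm and missed detection probabilities $P^{\rm fa}$ and $P^{\rm miss}$ are averaged over the message.

### 2.2 The transmission phase

As in the opportunistic throughput of [1], only data sent while the PU is absent are counted. After rescaling, the intended receiver then observes $X+\sqrt\nu\,Z'$, with $Z'$ standard Gaussian. Hence $\mathsf{SNR}=P/\nu$, and without a sensing requirement the capacity is

$$
C=\tfrac12\log(1+P/\nu).
$$

## 3 Joint Optimization of Sensing and Transmissions

### 3.1 The design problem

The probabilistic interference constraints of [1] bound the product of an SU's transmit power and its missed detection probability. We accordingly measure sensing quality by the decay rate of $P^{\rm miss}$.

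**Definition 1.** A pair $(R,E)$ is *achievable* if there are codes and tests, indexed by $n$, whose decoding error and false alarm probabilities tend to zero and which satisfy

$$
\liminf \tfrac1n\log M\ge R,\qquad \liminf \tfrac1n\log(1/P^{\rm miss})\ge E .
$$

The *sensing-constrained capacity* $C(E)$ is the largest $R$ for which $(R,E)$ is achievable.

The achievable set is closed, by a diagonal argument.

### 3.2 Heat-flow reformulation and main notation

Let $Y_u=X+W_u$, where $W$ is a standard Brownian motion in $\mathbb R^n$ independent of $X$. In distribution, the receiver observes $Y_\nu$ and the sensor observes $Y_1$ or $Y_T$.

| Symbol | Meaning |
|---|---|
| $p_u$, $h_u$ | density and differential entropy of $Y_u$ |
| $\sigma_u=\nabla\log p_u$ | score |
| $J(u)=\mathbb E\lvert\sigma_u(Y_u)\rvert^2/n$ | Fisher information per dimension |
| $K(a,\tau)=D(p_a\Vert p_\tau)$ | relative entropy between two noise levels |
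| $\Delta=(h_1-h_\nu)/n$ | entropy produced between receiver and sensor |

Each $p_u$ is a finite Gaussian mixture. The derivatives of $\log p_u$ therefore grow at most polynomially, locally uniformly in $u>0$. This justifies all the differentiations and integrations by parts below. We use three classical facts:

$$
\frac{dh_u}{du}=\frac n2J(u),\qquad J'(u)\le -J(u)^2,\qquad J(u)\ge\frac1{P+u}.\tag{1}
$$

They are de Bruijn's identity, the differential form of Stam's inequality [16, 17], and the Cramér–Rao bound.

## 4 Solution Analysis

### 4.1 Feasibility conditions

For $\theta\ge0$, define

$$
\Phi(\theta)=\frac12\max_{x\ge0}\left[\log(1+x)-\frac xT-\frac{\theta x^2}{T(1+x)}\right].\tag{2}
$$

This is the exponent of an energy detector that faces an interferer of fixed energy $n\theta$. Indeed, if $|v|^2=n\theta$, Chernoff's bound gives

$$
\Pr\{|v+\sqrt T Z|^2\le n(1+\theta+\delta)\}\le e^{-n(\Phi(\theta)-O(\delta))}.\tag{3}
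$$

The maximand in (2) is concave. Its maximizer is $x=1/\rho-1$, where $\rho=\rho(\theta)\in(0,1)$ solves

$$
\rho T=1+\theta(1-\rho^2).\tag{4}
$$

Substitution gives

$$
2\Phi(\theta)=\log\frac1\rho-\frac{(1-\rho)(1+\theta(1-\rho))}{\rho T}
=\log\frac1\rho-\frac{(1-\rho)(T+1)}{(1+\rho)T}.\tag{5}
$$

The function $\Phi$ decreases strictly to zero, with $\Phi'(\theta)=-(1-\rho)^2/(2\rho T)$. By (4), $\rho T>(1+\theta)(1-\rho)$. Hence $\Phi(\theta)+\frac12\log(1+\theta)$ is strictly increasing.

Data processing gives $K(1,T)\ge(1-P^{\rm fa})\log(1/P^{\rm miss})-\log2$. Together with Fano's inequality, this shows that codes achieving $(R,E)$ satisfy

$$
R\le\liminf I(X;Y_\nu)/n,\qquad E\le\liminf K(1,T)/n.\tag{6}
$$

By convexity of relative entropy, $K(1,T)\le\frac n2(\log T-1+1/T)=n\Phi(0)$. No exponent above $\Phi(0)$, the exponent of a silent channel, is therefore feasible.

### 4.2 An achievable rate

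For $0\le\theta<P$, put

$$
R^\star(\theta)=
\begin{cases}
\min\left\{C,\ \frac12\log(1+P)+\Phi(P)-\Phi(\theta)\right\}, & \nu\ge1,\\[4pt]
\frac12\log\left(1+\frac\theta\nu\right)+\frac12\log\frac{1+P}{1+\theta}+\Phi(P)-\Phi(\theta), & \nu<1 .
\end{cases}\tag{7}
$$

**Proposition 2.** *If $E\le\Phi(P)$, then $C(E)=C$. If $0\le\theta<P$, then $C(\Phi(\theta))\ge R^\star(\theta)$.*

*Proof.* See Appendix A. ∎

For $\nu<1$, the first term in (7) is the rate of a private layer of power $\theta$. The second is the rate of a common layer that the sensor can remove. The remainder is a back-off, which prevents a busy channel from resembling an idle one that carries a different common codeword.

### 4.3 Two inequalities along the heat flow

The first inequality shows that the back-off is necessary.

**Lemma 3.** *Every code with $|X|^2\le nP$ satisfies*

$$
I(X;Y_1)+K(1,T)\le n\left[\tfrac12\log(1+P)+\Phi(P)\right].
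$$

*Proof.* See Appendix B. ∎

The second inequality limits the private layer. Define

$$
\nu_0(\theta)=\sup_{0<\beta<1}\ \frac{1-\beta(1+s/2)^\beta}{(2+s)(2\theta+2)^{1/\beta}}.\tag{8}
$$

This threshold is positive, nonincreasing in $\theta$, and at most $1/(4\theta+4)$. Taking $\beta=1/2$ shows that $\nu_0(\theta)>1/(31(1+\theta)^2)$ whenever $s\le1$.

**Theorem 4.** *Let $X$ take finitely many values in $\mathbb R^n$, and let $s>0$, $\theta>0$ and $0<\nu<1$. Then $K(1,T)\le n\Phi(\theta)$ under either of the following conditions:*

*(a) $\Delta\le\frac12\log\left(1+\frac{(1-\nu)^2}{\theta+\nu}\right)$;*

*(b) $\Delta\le\frac12\log\left(1+\frac{1-\nu}{\theta+\nu}\right)$ and $\nu<\nu_0(\theta)$.*

*Proof.* See Appendix C. ∎

No power constraint is assumed. The bound on $\Delta$ in (b) is the entropy production of a Gaussian input of variance $\theta$. It cannot be increased, since the proof below would then contradict Proposition 2.

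### 4.4 The sensing-constrained capacity

**Theorem 5.** *In the model of Sec. 2, let $s,P,\nu>0$ and $E=\Phi(\theta)$, with $0\le\theta<P$.*

*(i) (Strong cross-channel.) If $\nu\ge1$, then $C(E)=R^\star(\theta)$.*

*(ii) (Weak cross-channel.) If $\nu<\nu_0(\theta)$, then $C(E)=R^\star(\theta)$.*

*(iii) For every $\nu<1$, we have $C(E)<C$ and*

$$
0\le C(E)-R^\star(\theta)\le\tfrac12\log\frac1{1-\nu+\nu^2}\le\tfrac12\log\tfrac43 .
$$

*Proof.* Achievability is Proposition 2. For the converse, consider codes achieving $(R,E)$.

If $\nu\ge1$, then $I(X;Y_\nu)\le I(X;Y_1)$. Part (i) follows from (6), Lemma 3 and $R\le C$.

If $\nu<1$, then $I(X;Y_\nu)=I(X;Y_1)+\frac n2\log\frac1\nu-n\Delta$. By (6) and Lemma 3,

$$
R\le\tfrac12\log\frac{1+P}{\nu}+\Phi(P)-E-\liminf\Delta.\tag{9}
$$

Take $\theta'>\theta$. By (6), $K(1,T)>n\Phi(\theta')$ for all large $n$, so neither condition of Theorem 4 holds at $\theta'$.

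In case (ii), we still have $\nu<\nu_0(\theta')$ when $\theta'$ is close to $\theta$. Letting $\theta'\downarrow\theta$ gives $\liminf\Delta\ge\frac12\log\frac{\theta+1}{\theta+\nu}$, and (9) becomes $R\le R^\star(\theta)$.

For general $\nu<1$, the failure of (a) gives $\liminf\Delta\ge\frac12\log\frac{\theta+1-\nu+\nu^2}{\theta+\nu}$. Hence

$$
R-R^\star(\theta)\le\tfrac12\log\frac{\theta+1}{\theta+1-\nu+\nu^2}\le\tfrac12\log\frac1{1-\nu+\nu^2}.
$$

Finally, (1) gives $\Delta\ge\frac12\log\frac{P+1}{P+\nu}$, so (9) also yields $R\le C+\Phi(P)-E<C$. ∎

In particular, the entire curve $C(E)$ is determined when $\mathsf{INR}\ge\mathsf{SNR}$, and also when $s\le1$ and $\mathsf{SNR}\ge31\,\mathsf{INR}\,(1+\mathsf{INR})^2$.

## 5 Quiet Periods and Time Sharing

Suppose the transmitter is silent for a fraction $\xi$ of the frame and the sensor uses only those samples. Then $E\le\xi\Phi(0)$. Even if the saved energy is reused,

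$$
R\le\frac{1-\xi}2\log\left(1+\frac{\mathsf{SNR}}{1-\xi}\right).\tag{10}
$$

For fixed $E>0$, the loss $C-R$ thus grows at least in proportion to $\log\mathsf{SNR}$. The unavoidable loss, however, is bounded.

**Corollary 6.** *Fix $s>0$ and $E=\Phi(\theta)$, with $\theta>0$. Then*

$$
\sup_{P,\nu>0}\,[\,C-C(E)\,]=E+\tfrac12\log(1+1/\theta).
$$

*Proof.* The loss is zero if $P\le\theta$, and at most $E$ if $\nu\ge1$. Otherwise it is at most

$$
C-R^\star(\theta)=\tfrac12\log\frac{P+\nu}{P+1}+\tfrac12\log\frac{\theta+1}{\theta+\nu}+E-\Phi(P),
$$

with equality when $\nu<\nu_0(\theta)$. This expression is below the stated value, and tends to it as $\nu\to0$ and $P\to\infty$. ∎

Time sharing between two layered codes shows that Theorem 5(ii) cannot hold for all $\nu<1$.

**Proposition 7.** *Let $0<\theta<P$ and $1/(2\theta+3)<\nu<1$. Then $C(\Phi(\theta))>R^\star(\theta)$ for all sufficiently small $s$.*

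*Proof.* Concatenate two codes with independent messages, and declare the channel idle only if both tests do. The missed detection probabilities multiply, so $C(\cdot)$ is concave.

As $s\to0$, (4) and (5) give $\Phi(\theta)\sim s^2\eta/4$, where $\eta=1/(1+2\theta)$. Moreover,

$$
R^\star(\theta)\to\tfrac12\log\frac{1+P}\nu+\tfrac12\log\frac{1-(1-2\nu)\eta}{1+\eta}.
$$

The second derivative of this limit in $\eta$ is positive when $1/(2\theta+3)<\nu<1$. The chord between two nearby points on either side of $\eta$ therefore lies strictly above the curve at $\eta$. This strict inequality persists for small $s$. ∎

For comparison, take $1/\beta=1+1/\log(2\theta+2)$ in (8). This gives

$$
\liminf_{s\to0}\nu_0(\theta)\ge\frac1{4e(\theta+1)(1+\log(2\theta+2))}.
$$

As $s\to0$, the sufficient and necessary thresholds thus differ by a factor $O(\log(2\theta+2))$.

## 6 Extension of the Framework

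**Several primary users.** Suppose an unknown nonempty subset of finitely many independent Gaussian PUs is active. The primary power then belongs to a finite set, whose minimum we call $s$. Proposition 2 and Theorem 5 hold unchanged for the worst-case missed detection probability. The converse applies to the weakest alternative. For achievability, the test of Appendix A does not depend on the primary power, and (2) increases with $T$. Markov's inequality selects one code that serves all the alternatives.

**Several active SUs.** Suppose other SUs add signals that are independent of the message, the noises and the primary activity. By data processing, they cannot increase either quantity in (6). Our upper bounds therefore apply to each pair of an active link and a sensing SU in such a network. We do not claim that all these bounds can be attained at once.

## 7 Numerical Results

Let $\mathsf{SNR}=40$ dB, $\mathsf{INR}=20$ dB and $s=-20$ dB. Then $\nu=0.01$, and taking $\beta=2/3$ in (8) shows that Theorem 5(ii) applies for $\theta\le2$. The table evaluates (7) and (10) in bits per complex sample. In these units, $C=13.3$.

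| $\theta$ | $E/\Phi(0)$ | Quiet-period bound (10) | Capacity $C(E)$ |
|---|---|---|---|
| 2 | 0.20 | 10.9 | 12.7 |
| 1 | 0.33 | 9.2 | 12.3 |
| 0.5 | 0.50 | 7.1 | 11.7 |

## 8 Conclusions

We determined how fast a Gaussian secondary link can operate while a neighbor that knows its codebook detects a Gaussian PU. The answer is exact for strong and for sufficiently weak cross-channels, and within 0.21 bit per real dimension otherwise. Every exponent below that of a silent channel can be obtained at a bounded cost in rate. The exact capacity for $\nu_0(\theta)\le\nu<1$ remains open, as does the capacity region with several active links.

## Appendix A: Proof of Proposition 2

The two-part test below is in the spirit of the binning tests of distributed hypothesis testing [18]. We use the standard cap bound: a uniform unit vector in $\mathbb R^d$ has inner product at least $\zeta\in(0,1)$ with a fixed unit vector with probability at most $(1-\zeta^2)^{(d-1)/2}$.

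**Code.** Fix $\vartheta\in[0,P]$. Draw $\lceil e^{nR_c}\rceil$ centers $c_j$ independently and uniformly from the sphere of squared radius $n(P-\vartheta)$. For each $j$, draw $\lceil e^{nR_p}\rceil$ vectors $v_{jl}$ independently and uniformly from the sphere of squared radius $n\vartheta$ in $c_j^\perp$. Every codeword $c_j+v_{jl}$ has energy exactly $nP$. A layer of zero power is omitted.

**Decoding.** The receiver selects first the center and then the private vector by maximum correlation. The squared cosines with the correct vectors converge in probability to $(P-\vartheta)/(P+\nu)$ and, after projection onto $c_j^\perp$, to $\vartheta/(\vartheta+\nu)$. By the cap bound, the average error probability vanishes if

$$
R_c<\tfrac12\log\frac{P+\nu}{\vartheta+\nu},\qquad R_p<\tfrac12\log(1+\vartheta/\nu).\tag{11}
$$

**Sensing.** Fix $\delta>0$. The sensor declares $\mathcal H_0$ if and only if

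$$
\big||Y|^2/n-(1+P)\big|\le\delta\quad\text{and}\quad \min_j|Y-c_j|^2/n\le1+\vartheta+\delta.
$$

The law of large numbers gives $P^{\rm fa}\to0$.

Under $\mathcal H_1$, we apply (3) twice; all exponents here are up to terms that vanish with $\delta$. The true center passes the second test with exponent at least $\Phi(\vartheta)$. The first test is passed with exponent at least $\Phi(P)$.

If $Y$ passes the first test, a wrong center can pass the second only if its cosine with $Y$ is at least $\sqrt{(P-\vartheta)/(1+P)}-O(\delta)$. Wrong centers are independent of $Y$. By the cap bound and a union bound, the average of $P^{\rm miss}$ has exponent at least

$$
\min\left\{\Phi(\vartheta),\ \Phi(P)+\tfrac12\log\frac{1+P}{1+\vartheta}-R_c\right\}.
$$

By Markov's inequality, some code has both its decoding error and its missed detection probability within a factor of three of their averages. Now let $\delta\to0$.

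**Choice of parameters.** For $E\le\Phi(P)$, take $\vartheta=P$. For $E=\Phi(\theta)$ with $\theta<P$, take $\vartheta=0$ if $\nu\ge1$, and $\vartheta=\theta$ if $\nu<1$. The exponent $E$ is then attained whenever

$$
R_c<\tfrac12\log\frac{1+P}{1+\vartheta}+\Phi(P)-E.
$$

The right side is positive by Sec. 4.1. When $\nu<1$, this condition implies the first inequality in (11). Adding the rates gives (7). ∎

## Appendix B: Proof of Lemma 3

Let $\rho=\rho(P)$, and let $\varphi$ be the density of $N(0,(1+P)\mathbf I)$. Let $\mathcal M_r$ be the Ornstein–Uhlenbeck kernel

$$
y\mapsto ry+\sqrt{(1+P)(1-r^2)}\,Z.
$$

It is self-adjoint with respect to $\varphi$, and $\mathcal M_\rho=\mathcal M_{\sqrt\rho}^2$.

Let $\hat p$ be the image of $p_1$ under $\mathcal M_\rho$. By (4), $\hat p$ is the density of $\rho X+\sqrt{\rho T}Z$. Put $f=p_1/\varphi$ and $f_1=\mathcal M_{\sqrt\rho}f$. Jensen's inequality and self-adjointness give

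$$
\mathbb E\log\frac{\hat p}{\varphi}(Y_1)=\int f\log(\mathcal M_{\sqrt\rho}f_1)\,\varphi
\ \ge\int f\,\mathcal M_{\sqrt\rho}(\log f_1)\,\varphi=\int f_1\log f_1\,\varphi\ \ge0 .
$$

Next, compare the densities of $N(x,T\mathbf I)$ and $N(\rho x,\rho T\mathbf I)$ at $y$. Their terms in $\langle x,y\rangle$ coincide. Since $|x|^2\le nP$ for every codeword,

$$
\log p_T(y)\ge\log\hat p(y)+\frac n2\log\rho+\frac{(1-\rho)|y|^2}{2\rho T}-\frac{nP(1-\rho)}{2T}.
$$

Combining the two displays,

$$
-\mathbb E\log p_T(Y_1)\le\frac n2\log\frac{2\pi(1+P)}\rho+\frac{\mathbb E|Y_1|^2}2\left[\frac1{1+P}-\frac{1-\rho}{\rho T}\right]+\frac{nP(1-\rho)}{2T}.
$$

The bracket is positive by (4), so we may replace $\mathbb E|Y_1|^2$ by $n(1+P)$. By (5), the right side then equals $\frac n2\log(2\pi e(1+P))+n\Phi(P)$. The left side equals $K(1,T)+I(X;Y_1)+\frac n2\log(2\pi e)$. ∎

## Appendix C: Proof of Theorem 4

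We bound the growth of $K$ along the curve traced by a Gaussian Schrödinger bridge. The differential estimate in Step 2 is the analytic form of the usual Girsanov bound; see [19]. An infinitesimal relative of part (a) is Bobkov's Stam-type inequality for second-order Fisher information [20].

For part (b), the obstacle is that $\Delta$ says nothing about $J(u)$ for $u<\nu$. We bypass the initial part of the curve with a coupling, and average over the point at which the curve is joined.

### Step 1: The curve and the Fisher information profile

Let $\rho=\rho(\theta)$, and set

$$
k=\frac{1-\rho^2}{T+1},\qquad \bar b=\frac{T+1}{1+\rho},\qquad \kappa=\frac k{2(1+k\theta)},\qquad c=\kappa\left(\frac1\rho-1\right).
$$

By (4), $k\theta=(\rho T-1)/(T+1)$ and $1+k\theta=T/\bar b$. Define the following functions of $b\in[0,\bar b]$:

$$
r=1-kb,\qquad a=b-kb(\theta+b),\qquad \tau=(1+k\theta)b,
$$

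$$
L=\frac{1/r-1}{1/\rho-1},\qquad K^\star=\frac12\left[\log\frac1r-\frac{1-r}{1+k\theta}\right].
$$

Then $\theta+a=r(\theta+b)$ and $\tau=b+\theta(1-r)$. At $b=\bar b$, (4) and (5) give $(r,a,\tau,K^\star)=(\rho,1,T,\Phi(\theta))$.

The function $a$ is concave, $L$ is convex, and both run from $0$ to $1$. Hence $L(b)\le b/\bar b\le a(b)$. For $0<t<1$, there is a unique $b_t$ with $a(b_t)=t$, and $a(b)<t$ exactly when $b<b_t$. In particular,

$$
L(b_t)\le t.\tag{12}
$$

Measure the deviation of $J$ from the Gaussian profile by

$$
z(u)=(\theta+u)^2J(u)-(\theta+u).
$$

By (1), $\mu:=-z'\ge((\theta+u)J-1)^2\ge0$. Consequently,

$$
z(u)\le z(1)+\int_0^1\mathbf 1\{u<t\}\mu(t)\,dt,\quad\text{with equality for }u\le1.\tag{13}
$$

By de Bruijn's identity, the bound on $\Delta$ in (b) says that $\int_\nu^1z(u)(\theta+u)^{-2}du\le0$. By (13), this is equivalent to

$$
z(1)\le-\int_\nu^1F(t)\mu(t)\,dt,\qquad F(t)=\frac{(t-\nu)(\theta+1)}{(1-\nu)(\theta+t)}.\tag{14}
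$$

### Step 2: Growth of relative entropy along the curve

Put $V=\sigma_\tau-\sigma_a$, and take expectations under $p_a$. The heat equation and integration by parts give

$$
\partial_aK=\tfrac12\mathbb E\langle\sigma_a,V\rangle,\qquad
\partial_\tau K=-\tfrac12\mathbb E\langle\sigma_a+V,V\rangle.
$$

Completing the square,

$$
\frac d{db}K(a,\tau)=-\frac{\tau'-a'}2\,\mathbb E\langle\sigma_a,V\rangle-\frac{\tau'}2\,\mathbb E|V|^2\le\frac{(\tau'-a')^2}{8\tau'}\,nJ(a).
$$

Since $\tau'-a'=2k(\theta+a)/r$, the right side equals $n\kappa k(\theta+a+z(a))/r^2$. Also, $dK^\star/db=\kappa k(\theta+a)/r^2$. Thus

$$
\frac d{db}\left(K/n-K^\star\right)\le c\,z(a)\,L'(b).
$$

Integrate from any $b>0$ with $a(b)<1$ up to $\bar b$, and apply (13):

$$
\frac{K(1,T)}n-\Phi(\theta)\le\frac{K(a,\tau)}n-K^\star(b)+c\left[(1-L(b))z(1)+\int_a^1\big(L(b_t)-L(b)\big)\mu(t)\,dt\right].\tag{15}
$$

### Step 3: Proof of part (a)

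In this step we write $\Phi_s$ for (2). Apply Steps 1 and 2 to the heat flow started from $\tilde X=Y_\nu/\sqrt{1-\nu}$, with parameters

$$
\tilde s=\frac s{1-\nu},\qquad \tilde\theta=\frac{\theta+\nu}{(1-\nu)^2},\qquad \tilde\nu=0.
$$

By scale invariance, $K(1,T)$ and $\Delta$ are unchanged. Hypothesis (a) becomes (14) with $F(t)=t(\tilde\theta+1)/(\tilde\theta+t)\ge t$.

The new flow is smooth at time zero, so we may take $b=0$ in (15), where $K=K^\star=L=0$. By (12) and (14), we obtain $K(1,T)\le n\Phi_{\tilde s}(\tilde\theta)$.

It remains to show that $\Phi_{\tilde s}(\tilde\theta)\le\Phi_s(\theta)$. Put $\psi(x)=x-\log(1+x)$ and $\chi(x)=x^2/(1+x)$. Then

$$
2\Phi_s(\theta)=\max_x\left[\frac{sx}T-\psi(x)-\frac\theta T\chi(x)\right],\qquad
2\Phi_{\tilde s}(\tilde\theta)=\max_x\left[\frac{sx}{T-\nu}-\psi(x)-\frac{(1-\nu)\tilde\theta}{T-\nu}\chi(x)\right].
$$

Let $\lambda=T/(T-\nu)\le1/(1-\nu)$. We have $\chi(\lambda x)\le\lambda^2\chi(x)$ and

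$$
\psi(\lambda x)-\psi(x)=\int_x^{\lambda x}\frac y{1+y}\,dy\le\frac{\lambda^2-1}2\chi(x).
$$

Furthermore,

$$
(T-\nu)\left[\frac{\lambda^2-1}2+\frac{\lambda^2\theta}T\right]=\frac{\nu(\lambda+1)}2+\lambda\theta\le(1-\nu)\tilde\theta.
$$

Hence the first maximand at $\lambda x$ is at least the second at $x$. This proves (a).

### Step 4: Joining the curve at a later point

Return to the original flow, and fix $0<b\le1/2$. Let $Y'_u=X'+W'_u$, $0\le u\le b$, be a copy of the process such that $Y'_b=Y_b$ and $Y'$ is conditionally independent of $X$ given $Y_b$. For $0<u\le b$, the standard score identities read

$$
\mathbb E[Y_b-X\mid Y_b]=-b\sigma_b,\quad \mathbb E[Y'_b-Y'_u\mid Y_b]=-(b-u)\sigma_b,\quad \mathbb E[\sigma_u(Y'_u)\mid Y_b]=\sigma_b,
$$

where $\sigma_b=\sigma_b(Y_b)$. Together with conditional independence, they imply

$$
\begin{aligned}
\mathbb E|Y'_u-X|^2&=n\,[2b-u-2b(b-u)J(b)],\\
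\mathbb E\langle X-Y'_u,\sigma_u(Y'_u)\rangle&=n\,bJ(b),\\
\mathbb E\langle X,W'_b-W'_u\rangle&=n\,(b-u)(1-bJ(b)).
\end{aligned}\tag{16}
$$

For $u\in[a,b]$, define

$$
\ell(u)=b+\frac{\theta(b-u)}{\theta+b},\qquad \alpha=\frac1\ell,\qquad \gamma=1-\alpha(b-u)=\frac{b(\theta+u)}{(\theta+b)\ell}.
$$

Note that $\ell(a)=\tau$ and $\ell(b)=b$. For each codeword $x$, let

$$
f^x_u=\alpha(x-Y'_u)-\gamma\,\sigma_u(Y'_u),\qquad
\mathcal E_x=\exp\left(\int_a^b\langle f^x_u,dW'_u\rangle-\frac12\int_a^b|f^x_u|^2du\right).
$$

A stochastic exponential is a supermartingale, so $\mathbb E[\mathcal E_x\mid Y'_a]\le1$. Given the whole primed path, the law of $X$ is $\Pr(\cdot\mid Y_b)$. Therefore

$$
\mathbb E\left[\mathcal E_X\frac{\Pr(X\mid Y'_a)}{\Pr(X\mid Y_b)}\right]=\mathbb E\sum_x\Pr(x\mid Y'_a)\,\mathcal E_x\le1.
$$

Jensen's inequality now gives $I(X;Y_b)-I(X;Y'_a)\ge\mathbb E\log\mathcal E_X$.

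In the stochastic integral, only the term containing $X$ has nonzero mean. By (16), that mean is $n(1-bJ(b))\int_a^b\alpha\,du$. The first two identities in (16) evaluate $\mathbb E|f^X_u|^2$. The terms in $J(b)$ cancel because $\gamma=1-\alpha(b-u)$, leaving

$$
I(X;Y_b)-I(X;Y'_a)\ge n\int_a^b\left[\alpha-\frac{\alpha^2(2b-u)}2-\frac{\gamma^2J(u)}2\right]du.
$$

At $J(u)=1/(\theta+u)$, the integrand equals $\theta/(2(\theta+b)\ell)=-\ell'/(2\ell)$. Hence

$$
\frac{I(X;Y_b)-I(X;Y'_a)}n\ge\frac12\log\frac\tau b-\frac12\int_a^b\frac{\gamma^2z(u)}{(\theta+u)^2}\,du.\tag{17}
$$

Next, apply Jensen's inequality to the mixture $p_\tau$, with weights $\Pr(x\mid Y'_a)$:

$$
K(a,\tau)\le-h_a+I(X;Y'_a)+\frac n2\log(2\pi\tau)+\frac{\mathbb E|Y'_a-X|^2}{2\tau}.
$$

Insert (16), (17), the identity $I(X;Y_b)=h_b-\frac n2\log(2\pi eb)$, and

$$
\frac{h_b-h_a}n=\frac12\log\frac1r+\frac12\int_a^b\frac{z(u)}{(\theta+u)^2}\,du.
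$$

Since $2b-a-2b(b-a)/(\theta+b)=\tau-(1-r)b$, the terms without $z$ sum to $K^\star(b)$. We obtain

$$
\frac{K(a,\tau)}n-K^\star(b)\le c\left[\int_a^bg(u)z(u)\,du-Q\,z(b)\right],\tag{18}
$$

where

$$
g(u)=\frac{1+\gamma(u)^2}{2c(\theta+u)^2},\qquad Q=\frac{b(b-a)}{c\,\tau(\theta+b)^2}=\frac{2\kappa b}{c(\theta+b)}.
$$

Direct integration gives $c\int_a^bg=\frac{kb}{2r(\theta+b)}+\frac{\kappa b}{\theta+b}$, that is,

$$
\int_a^bg(u)\,du=L(b)+Q.\tag{19}
$$

### Step 5: A bound that is linear in $\mu$

Combine (13), (15), (18) and (19). The coefficients of $z(1)$ sum to one. For $a\ge\nu$, (14) then gives

$$
\frac{K(1,T)}n-\Phi(\theta)\le c\int_\nu^1\big(S_b(t)-F(t)\big)\mu(t)\,dt,\tag{20}
$$

where

$$
S_b(t)=
\begin{cases}
0,&t\le a,\\
L(b_t)-L(b)+\int_a^tg,&a<t\le b,\\
L(b_t),&t>b.
\end{cases}
$$

Put $q=2/(T+1)$. For $b\le1/2$,

$$
\frac ab\ge1-k\theta-\frac k2=\frac{2+(1-\rho)\left(T-\frac{1+\rho}2\right)}{T+1}\ge q.\tag{21}
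$$

Since $1/a-1/b=k(\theta+b)/a$, it follows that

$$
Q\left(\frac1a-\frac1b\right)=\frac{2b}a\cdot\frac{\rho(1+\rho)}{T+1}\le2.
$$

Both $\gamma(u)$ and $u/(\theta+u)$ are positive and increasing, so $u^2g(u)$ is increasing. Thus $\int_a^tg$ is convex as a function of $-1/t$. By (19), for $a<t\le b$,

$$
\int_a^tg\le(L(b)+Q)\frac{1/a-1/t}{1/a-1/b}\le L(b)+\frac{2a(t-a)}{t\,k^2(\theta+b)^2}.
$$

For $t\le1/2$, write $t_-=a(t)=t-kt(\theta+t)$. The function $a$ is strictly increasing on $[0,1/2]$, so $a<t\le b$ is equivalent to $t_-\le a<t$. Using $b\ge t$ in the last display, together with (12), we get

$$
S_b(t)\le t\,\mathbf 1\{a<t\}+\frac{2ta(t-a)}{(t-t_-)^2}\,\mathbf 1\{t_-\le a<t\}\qquad(t\le1/2).\tag{22}
$$

For $t>1/2$, (12) gives $S_b(t)\le t$ directly.

### Step 6: Averaging over the joining point

Since $\nu<\nu_0(\theta)$, we can choose $\beta\in(0,1)$ for which the expression in (8) exceeds $\nu$. Put

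$$
a_0=\frac\nu{1-\beta q^{-\beta}}\ge\nu,\qquad a_1=\frac q2,\qquad N=\frac1{1-(a_0/a_1)^\beta}.
$$

The choice of $\beta$ gives $(a_0/a_1)^\beta\le1/(2\theta+2)$, and hence $N\le(\theta+1)/(\theta+\frac12)$.

By (21), $a_1\le a(1/2)$. We may therefore choose $b\le1/2$ at random so that $a(b)$ has density

$$
w(y)=N\beta a_0^\beta\,y^{-1-\beta},\qquad a_0\le y\le a_1.
$$

We claim that $\mathbb E\,S_b(t)\le F(t)$ for all $t\in[\nu,1)$. There are three cases.

*Case $t\le a_0$.* Here $S_b(t)=0\le F(t)$.

*Case $a_0<t\le1/2$.* We have $\Pr\{a<t\}\le N(1-(a_0/t)^\beta)$. By (21), $t_-\ge qt$, so $y\,w(y)\le N\beta q^{-\beta}(a_0/t)^\beta$ on $[t_-,t]$. The weight $2(t-y)/(t-t_-)^2$ integrates to one on that interval. Therefore (22) and $t(a_0/t)^\beta\ge a_0$ give

$$
\mathbb E\,S_b(t)\le Nt\left[1-(1-\beta q^{-\beta})(a_0/t)^\beta\right]\le N(t-\nu)\le F(t).
$$

*Case $t>1/2$.* Here $S_b(t)\le t$. Since $\nu\le1/(4\theta+4)$,

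$$
F(t)-t=\frac{(1-t)\,[\,t(1-\nu)-\nu(1+\theta)\,]}{(1-\nu)(\theta+t)}\ge0.
$$

This proves the claim. Averaging (20) and using $\mu\ge0$ gives $K(1,T)\le n\Phi(\theta)$, which proves (b). ∎
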